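# Roughness Signature Functions over All Powers: Uniform Convergence and Its Exact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen (2024) showed that the roughness signature function converges on compact sets of powers that avoid the kink of its limit. This paper proves that, once the two power variations are replaced by averages, the convergence is uniform over all powers $p\in(0,\infty)$. The result covers Brownian semi-stationary processes with any roughness index $H\in(0,1)$, locally stable pure-jump processes, and their sums. Under some additional regularity, the uniform error from $n$ observations has exact order $1/\log n$, and we find the limit of the whole rescaled error curve. This limit is deterministic when the jumps dominate. For a rough process with jumps it depends on one random ratio. For a continuous process it is a functional of two Poisson processes and does not depend on the model.

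**Keywords**: Roughness signature function, Power variation, Brownian semi-stationary process, Activity index, Uniform convergence, Extreme values.

## 1 Introduction

The subject of this paper is the roughness signature function of Christensen (2024), a relative of the activity signature function of Todorov and Tauchen (2010). It compares the $p$'th power variation of a path at two sampling frequencies and is plotted against $p$. The level of the curve measures roughness, and a kink reveals jumps. Theorem 3.1 of Christensen (2024) identifies the limiting curve for a Brownian semi-stationary ($\mathcal{BSS}$) process, a pure-jump process, and their sum. Its proof treats compact sets of powers on one side of the kink and gives no rate.

The powers left out are important when the plot is read. The kink is the feature one looks for, and it is where the simulations in that paper depart from the limit. For a very rough process the kink lies far to the right, so high powers must be inspected too.

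We give two results. The first is uniform convergence over $0<p<\infty$. It includes the case where the jumps are more active than the continuous part, in which the limit differs from the one stated by Christensen (2024). The second is an expansion of the error, again uniform over all powers. It shows that $\log n$ times the largest error has an explicit, strictly positive limit in every model.

Several papers study the same ratio at fixed powers or on compact sets. Todorov and Tauchen (2011) prove locally uniform laws of large numbers below the activity index of a semimartingale, and functional central limit theorems below half of it. Corcuera et al. (2013) prove consistency and asymptotic normality at a fixed power for $\mathcal{BSS}$ processes. Bibinger and Sonntag (2023) treat $p=2$ for a fractional process with jumps, and derive a Gumbel limit for the largest standardized increment. Cont and Das (2026) bound the error of a different, pathwise estimator of the critical power of a continuous path. To our knowledge, neither uniform convergence over all powers nor its rate has been obtained before, even for semimartingales.

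The continuous case is also connected to power sums with a growing exponent. For independent, identically distributed variables these were studied by Schlather (2001), Bogachev (2006) and Janßen (2010). The transition from a law of large numbers to a Poisson limit is familiar from the random energy model (Bovier et al., 2002). We meet the same transition for two dependent arrays with a common stochastic volatility.

Section 2 sets out the models and assumptions. Section 3 defines the statistic and states the results, Section 4 discusses them, and Section 5 concludes. All proofs are in Appendix A.

## 2 The Index of Activity

### 2.1 Setup

Fix a filtered probability space satisfying the usual conditions. It carries a two-sided Brownian motion $W$ and a Poisson random measure $\mu$ with intensity $ds\,\nu(x)dx$, both relative to the filtration $(\mathcal F_t)_{t\in\mathbb R}$. The observed process $\mathcal X$ is one of the following.

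The continuous model:
$$X_t=\int_{-\infty}^t g(t-s)\sigma_{1s}\,dW_s .$$

The pure-jump model:
$$Y_t=\int_0^t b_{2s}\,ds+\int_0^t\!\!\int\sigma_{2s-}\kappa(x)\,\tilde\mu(ds,dx)+\int_0^t\!\!\int\sigma_{2s-}(x-\kappa(x))\,\mu(ds,dx).$$

The continuous plus jumps model:
$$Z_t=X_t+Y_t .$$

The processes $\sigma_1,\sigma_2,b_2$ are adapted and càdlàg, $\kappa$ is a truncation function, $\tilde\mu$ is the compensated measure, and the integrals are assumed to exist. We put $g=0$ on $(-\infty,0]$ and write $R(t)=\int_{\mathbb R}(g(x+t)-g(x))^2dx$ for the variogram of the Gaussian core.

### 2.2 Assumptions

The first assumption is in force whenever $X$ is present.

**Assumption 2.1.** For some $H\in(0,1)$:

1. $g\in L^2$ is continuously differentiable on $(0,\infty)$. The functions $g^2$ and $R$ are regularly varying at zero with indices $2H-1$ and $2H$, and $|g'(x)|\le C|g(x)|/x$ near zero.
2. $g'\in L^2((\epsilon,\infty))$ for every $\epsilon>0$, $|g'|$ is non-increasing on $(a,\infty)$ for some $a\ge1$, and $\int_1^\infty g'(s)^2\sigma_{1,-s}^2\,ds<\infty$ a.s.
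3. $\inf_{[0,T]}|\sigma_1|>0$ a.s.

By Karamata's theorem, parts 1 and 2 follow from the conditions of Christensen (2024) for first-order increments, with $H=\alpha+1/2$ and the integrability condition read at time zero. They also allow $H=1/2$. For consistency, part 3 is needed only near $p=0$.

**Assumption 2.2.** We have $\inf_{[0,T]}|\sigma_2|>0$ a.s. There are $0\le\beta'<\beta<2$ and $A,B\ge0$ with $A+B>0$ such that, near zero,
$$|\nu(x)-\nu_1(x)|\le C|x|^{-1-\beta'},\qquad \nu_1(x)=(A1_{\{x>0\}}+B1_{\{x<0\}})|x|^{-1-\beta}.$$
If $\beta<1$, then $b_2=\sigma_2\int\kappa(x)\nu(x)dx$. If $\beta=1$, then $\nu$ is even, $\kappa$ is odd and $b_2=0$.

These are the jump conditions of Christensen (2024). We sort the models into three regimes.

- **Regime C.** $\mathcal X=X$.
- **Regime J.** Assumption 2.2 holds, and either $\mathcal X=Y$, or $\mathcal X=Z$ with $H\beta\ge1$.
- **Regime M.** $\mathcal X=Z$, and $\int(|x|^\beta\wedge1)\nu(x)dx<\infty$ for some $\beta\in(1,2]$ with $H\beta<1$. All conclusions are understood on the event that $Y$ jumps in $(0,T]$.

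Regime M needs no stable structure. It allows finite activity, and it allows any $\nu$ when $H<1/2$. If Assumption 2.2 holds with $H\beta<1$, then $Z$ is in regime M with a larger value of $\beta$.

The last two assumptions are used only for the rate.

**Assumption 2.3.** If $X$ is present, then $R(t)=c_Rt^{2H}(1+O(t^c))$ as $t\downarrow0$ for some $c_R,c>0$, and $\sigma_1$ has a.s. finite $q$-variation on $[0,T]$ for some $q<\infty$. In regime J, $\sigma_2$ has a.s. finite $q$-variation on $[0,T]$ for some $q<\infty$.

This admits the gamma kernel, and volatilities that are semimartingales or Hölder continuous of any order.

**Assumption 2.4.** The process $\sigma_1$ is Hölder continuous of some fixed order on $[-1,T]$. There are a $\sigma$-field $\mathcal G$ independent of $W$ and processes $\sigma^{(m)}$, measurable with respect to $\mathcal G\vee\sigma(W_{j/m}:j\in\mathbb Z)$, such that
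$$\log m\,\sup_{[0,T]}|\sigma_1-\sigma^{(m)}|\overset{\mathbb P}{\longrightarrow}0 .$$

The approximation condition is trivial when $\sigma_1$ is independent of $W$. It also permits leverage: it holds whenever a discretization scheme for $\sigma_1$ based on these values of $W$ converges uniformly at some polynomial rate.

### 2.3 The Index of Activity

We observe $\mathcal X$ at $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=T/n$. For $k=1,2$ let
$$\Delta_i^k\mathcal X=\mathcal X_{t_i}-\mathcal X_{t_{i-k}},\qquad V_k(p)=\sum_{i=k}^n|\Delta_i^k\mathcal X|^p ,$$
and write $\Delta_i=\Delta_i^1$. The index of activity $p_*$ separates the powers for which $V_1(p)$ diverges from those for which it stays bounded. It equals $1/H$ in regimes C and M, and $\beta$ in regime J. We put $\theta=1/p_*$.

## 3 Roughness Signature Function

### 3.1 Definition

The roughness signature function and its averaged version are
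$$\hat H_n(p)=\frac1p\log_2\frac{V_2(p)}{V_1(p)},\qquad \bar H_n(p)=\frac1p\log_2\frac{V_2(p)/(n-1)}{V_1(p)/n}.$$
Suppose that no increment vanishes, which will be the case with probability tending to one. Then $\hat H_n(p)\to-\infty$ as $p\downarrow0$, merely because the two sums have different lengths. In contrast, $\bar H_n$ extends continuously to $[0,\infty]$.

The two functions differ by $O(1/(np))$. Every uniform statement below therefore holds for $\hat H_n$ itself on $p\ge n^{-1/2}$.

The limiting curve is
$$h(p)=\begin{cases}H&\text{in regime C},\\ \min(1/\beta,1/p)&\text{in regime J},\\ \min(H,1/p)&\text{in regime M}.\end{cases}$$

### 3.2 Asymptotic Results

**Theorem 3.1.** *In each of the three regimes,*
$$\sup_{0<p<\infty}|\bar H_n(p)-h(p)|\overset{\mathbb P}{\longrightarrow}0 .$$
*If Assumption 2.1(3) is weakened to $\int_0^T\sigma_{1s}^2ds>0$ a.s., the convergence is uniform on $[p_0,\infty)$ for every $p_0>0$.*

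To describe the error, let $(\Gamma_{j,1})_{j\ge1}$ and $(\Gamma_{j,2})_{j\ge1}$ be the arrival times of two independent unit-rate Poisson processes. Define
$$\Xi(x)=0\quad(0\le x\le1),\qquad \Xi(x)=\frac1x\log\frac{\sum_j\Gamma_{j,2}^{-x}}{\sum_j\Gamma_{j,1}^{-x}}\quad(x>1).$$
By the law of large numbers, $(x-1)\sum_j\Gamma_{j,k}^{-x}\to1$ as $x\downarrow1$. Hence $\Xi$ is continuous on $[0,\infty]$, with $\Xi(\infty)=\log(\Gamma_{1,1}/\Gamma_{1,2})$. Near the kink we use the coordinate
$$u=u_n(p)=(p/p_*-1)\log n .$$

**Theorem 3.2.** *Let Assumption 2.3 hold, and put $\mathcal E_n(p)=(\bar H_n(p)-h(p))\log n$.*

1. *In regime C, under Assumption 2.4, the process $x\mapsto\mathcal E_n(2x\log n)$ converges in law in $C[0,\infty]$ to $\Xi/(2\log2)$. In particular,*
$$\sup_{p>0}|\mathcal E_n(p)|\overset{d}{\longrightarrow}\frac1{2\log2}\sup_{x>1}|\Xi(x)| .$$

2. *In regime J, with the fraction $|u|/(e^{|u|}-1)$ read as $1$ at $u=0$,*
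$$\sup_{p>0}\Big|\mathcal E_n(p)+\frac1\beta\,\frac{|u|}{e^{|u|}-1}\Big|\overset{\mathbb P}{\longrightarrow}0 .$$
*In particular, $\sup_{p>0}|\mathcal E_n(p)|\overset{\mathbb P}{\to}1/\beta$.*

3. *In regime M, let $\xi$ be standard normal and*
$$\varrho=\frac{\sum_{s\le T}|Y_s-Y_{s-}|^{1/H}}{c_R^{1/(2H)}\,\mathbb E|\xi|^{1/H}\int_0^T|\sigma_{1s}|^{1/H}ds}.$$
*Then*
$$\sup_{p>0}\Big|\mathcal E_n(p)-\frac{H|u|}{1+\varrho^{\operatorname{sgn}u}e^{|u|}}\Big|\overset{\mathbb P}{\longrightarrow}0 .$$
*In particular, $\sup_{p>0}|\mathcal E_n(p)|\overset{\mathbb P}{\to}H\,\mathsf W(\max(\varrho,1/\varrho)/e)$, where $\mathsf W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$.*

The three limits of the supremum are a.s. finite and strictly positive, so $1/\log n$ is the exact uniform rate.

**Remark 3.1.** Part 3 of Theorem 3.1 in Christensen (2024) is stated without a restriction on $H$, but its proof uses $H<1/2$. Theorem 3.1 above shows that, under Assumption 2.2, the stated limit is correct exactly when $H\beta\le1$. In general the limit for $Z$ is $\min(H,1/\beta,1/p)$.

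## 4 Discussion

When jumps are present, the slow convergence is confined to the kink. Under Assumption 2.3, Propositions A.1 and A.2 give a polynomial rate outside any fixed neighbourhood of it.

In regime J the curve passes below the corner, at a distance of $1/(\beta\log n)$ to first order. For $\beta=1$ this is $0.16$ at $n=500$ and $0.13$ at $n=2000$. This is in line with the rounded corners that Christensen (2024) reports at those sample sizes.

In regime M the first-order error has the opposite sign. It vanishes at the kink and has a bump on either side. The number $\varrho$ is the ratio of the $1/H$-variations of the two components. Whatever its value, the limit of the largest rescaled error is at least $H\,\mathsf W(1/e)\approx0.278H$.

In regime C the error is $o_{\mathbb P}(1/\log n)$ up to $p=2\log n$. Beyond that power a few extreme increments determine the curve. The law of $\Xi$ does not involve $H$, $g$, $\sigma_1$ or $T$, so its quantiles give a simultaneous band for the whole plot with no nuisance parameter to estimate.

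## 5 Conclusion

The averaged roughness signature function is consistent uniformly over all powers. Under the additional regularity of Theorem 3.2 its uniform error has exact order $1/\log n$. This error arises at the kink when there are jumps, and at powers above $2\log n$ when there are none. The rate describes the whole curve and is not a lower bound for estimating $H$ or $\beta$. We have not determined whether Assumption 2.4 can be removed from the first part of Theorem 3.2.

## Appendix A. Proof of asymptotic results

Throughout, $n$ is large and $\ell=\log n$. The letters $C$ and $c$ denote positive constants that may change from line to line. Likewise, $\varepsilon_n$ denotes a deterministic null sequence, **which under Assumption 2.3 can be taken to be $Cn^{-c}$**. Terms that refer to an absent component are dropped. We put $\bar p=\infty$ in regime C and $\bar p=p_*$ otherwise.

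### A.1 Preliminary estimates

**Localization.** We stop the coefficients just before they violate a bound, and delete the jumps of $\mu$ larger than a constant $K$. For large $K$ this changes the observations only on an event of small probability, which does not depend on $n$. We may therefore assume the following.

- $|\sigma_1|\le K$ on $[-a,T]$, and $\int_a^\infty g'(s)^2\sigma_{1,-s}^2ds\le K$.
- $\sigma_2$, $b_2$ and the jump sizes are bounded by $K$.
- $|\sigma_1|\ge1/K$ on $[0,T]$, and in regime J also $|\sigma_2|\ge1/K$.
- Under Assumption 2.3, the $q$-variations are bounded by a constant.

Assumption 2.4 will be used only on the event where the localized and original volatilities agree.

**The continuous part.** Put
$$\varphi_{i,k}(s)=\frac{g(t_i-s)-g(t_{i-k}-s)}{R(k\Delta_n)^{1/2}},\qquad \xi_{i,k}=\int\varphi_{i,k}\,dW,\qquad X_{i,k}=\int\varphi_{i,k}\sigma_1\,dW .$$
Then $\xi_{i,k}$ is standard normal and $X_{i,k}=\Delta_i^kX/R(k\Delta_n)^{1/2}$.

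For small $\eta\ge4\Delta_n$, the Cauchy–Schwarz inequality and Karamata's theorem give
$$\int_{\eta-k\Delta_n}^\infty(g(x+k\Delta_n)-g(x))^2dx\le4\Delta_n^2\int_{\eta/2}^\infty g'^2\le C\Delta_n^2\,g(\eta)^2/\eta .$$
In particular $R(\Delta_n)\asymp\int_0^{\Delta_n}g^2\asymp\Delta_ng(\Delta_n)^2$. For $s<-a$ the numerator of $\varphi_{i,k}$ is at most $2\Delta_n|g'(-s)|$ in absolute value. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) now yield
$$\int_{-\infty}^{t_i-\eta}\varphi_{i,k}(s)^2(1+\sigma_{1s}^2)\,ds\le C(\Delta_n/\eta)^{1-H},\qquad \Delta_n\le\eta\le T.\tag{A.1}$$

A Brownian integral $I$ with bracket $\langle I\rangle$ satisfies
$$\mathbb P(|I|>y,\ \langle I\rangle\le v)\le2e^{-y^2/(2v)}.\tag{A.2}$$
The $X_{i,k}$ have bounded brackets, and hence bounded moments of all orders.

**The jump part.** Write $Y=\int b\,ds+\int\sigma_{2-}dL$, with $b$ bounded and $L$ a Lévy process. If $\beta>1$, we take $L$ to be a martingale. If $\beta\le1$, then $b=0$, and $L$ is symmetric ($\beta=1$) or the sum of its jumps ($\beta<1$).

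In regime J we use the usual coupling with a stable process (cf. Todorov and Tauchen, 2012). On an extension of the space, keep each jump $x$ of $L$ with probability $\min(1,\nu_1(x)/\nu(x))$, and add independent jumps with intensity $(\nu_1-\nu)^+$. This gives $L=S+L'$, where $S$ is strictly stable with Lévy density $\nu_1$. Increase $\beta'$ so that $\beta'>0$, and $\beta'>1$ if $\beta>1$. The Lévy measure of $L'$ has tails at most $Cy^{-\beta'}$, and $L'$ is centred in the same way as $L$.

Let $(\tilde L,r)$ be $(L,\beta)$, $(S,\beta)$ or $(L',\beta')$. For bounded predictable $\phi$ and stopping times $\rho\le\rho'\le T$,
$$\mathbb P\Big(\Big|\int_\rho^{\rho'}\phi\,d\tilde L\Big|>y\ \Big|\ \mathcal F_\rho\Big)\le Cy^{-r}\,\mathbb E\Big[\int_\rho^{\rho'}|\phi_s|^rds\ \Big|\ \mathcal F_\rho\Big].$$
This is a standard truncation bound (cf. Giné and Marcus, 1983). Jumps with $|\phi_sx|>y$ have intensity at most $C|\phi_s|^ry^{-r}$. The other jumps, compensated, have variance rate at most $C|\phi_s|^ry^{2-r}$. The remaining drift is at most $C|\phi_s|^ry^{1-r}$. In regime M the bound for $L$ follows instead from the Burkholder–Davis–Gundy inequality.

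Consequently, if $\rho'-\rho\le\delta\le1$,
$$\mathbb P(|Y_{\rho'}-Y_\rho|>y\mid\mathcal F_\rho)\le C\delta y^{-\beta}.\tag{A.3}$$
In regime J, let $0\le s\le t_{i-1}$ and let $\omega$ be the oscillation of $\sigma_2$ on $[s,t_i]$. The same bound gives
$$\mathbb P\big(|\Delta_iY-\sigma_{2s}\Delta_iS|>x\Delta_n^{1/\beta}\big)\le Cx^{-\beta}\big(\mathbb E\omega^\beta+(x\Delta_n^{1/\beta})^{\beta-\beta'}\big).\tag{A.4}$$

**Normalized increments.** Let $a_n=\max(R(\Delta_n)^{1/2},\Delta_n^{1/\beta})=n^{-\theta+o(1)}$, and put
$$U_{i,k}=\Delta_i^k\mathcal X/(k^\theta a_n),\qquad U_i=U_{i,1}.$$

**Lemma A.1.** *For $0\le r,r'<\bar p$ we have $\mathbb E|U_{i-1}|^r|U_i|^{r'}\le C$. In regime M, $\mathbb E|\Delta_iY/a_n|^r\le Cn^{-c}$ for $0<r<p_*$.*

*Proof.* For $r\ne\beta$,
$$\mathbb E[|\Delta_iY|^r\mid\mathcal F_{t_{i-1}}]\le C\Delta_n^{\min(r/\beta,1)}.$$
For $r<\beta$ this follows from (A.3). For $r>\beta$ it follows from subadditivity if $r\le1$, and from the Burkholder–Davis–Gundy and Kunita inequalities if $r>1$.

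Hence the conditional moments of $\Delta_iY/a_n$ of order $0<r<p_*$ are bounded. In regime M they are $O(n^{-c})$, with Jensen's inequality covering $r=\beta$. Now split $U_{i-1}$ and $U_i$ into their $X$ and $Y$ parts. Bound the product of the two $Y$ parts by successive conditioning, and the other products by Hölder's inequality. ∎

The next lemma controls powers near zero. The idea of forcing a process through many scales is that of Gurel-Gurevich et al. (2013).

**Lemma A.2.** *We have $\mathbb P(|U_{i,k}|\le y)\le Cy^c$ for all $y>0$.*

*Proof.* Put $t=t_i$ and
$$D_s=\int_{-\infty}^sg(t-v)\sigma_{1v}dW_v+Y_s-\mathcal X_{t_{i-k}},\qquad t-\Delta_n\le s\le t,$$
so that $D_t=\Delta_i^k\mathcal X$. Let $w(\delta)=(\int_0^\delta g^2)^{1/2}+\delta^{1/\beta}$, so that $w(\Delta_n)\asymp a_n$. For stopping times $t-\delta\le\rho\le\rho'\le t$, (A.2) and (A.3) give
$$\mathbb P(|D_{\rho'}-D_\rho|\ge xw(\delta)\mid\mathcal F_\rho)\le C_0x^{-\beta}.\tag{A.5}$$
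In regime C, read the exponent $\beta$ as $2$.

For a small $\vartheta\le1/4$, define $\delta_j$ by $w(\delta_j)=w_j:=\vartheta^jw(\Delta_n)$, and put $s_j=t-\delta_j$. By regular variation, $\delta_{j+1}\le\delta_j/2$ when $\vartheta$ is small. We claim that
$$\mathbb P(|D_{s_{j+1}}|>c_0w_j\mid\mathcal F_{s_j})\ge c_0,\tag{A.6}$$
where $c_0\in(0,1)$ does not depend on $\vartheta$, $j$ or $n$. Let $\epsilon\le1/4$ be a small constant.

Suppose first that $Y$ is absent or $\delta_j^{1/\beta}\le\epsilon w_j$. The Brownian part $I$ of $D_{s_{j+1}}-D_{s_j}$ has bracket between $w_j^2/(2K^2)$ and $K^2w_j^2$. The Paley–Zygmund inequality for $(D_{s_j}+I)^2$ shows that $|D_{s_j}+I|>2c_1w_j$ with conditional probability at least $2c_1$, where $c_1$ depends only on $K$. For small $\epsilon$, by (A.3), the increment of $Y$ exceeds $c_1w_j$ with conditional probability at most $c_1$. This gives (A.6).

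Suppose next that $Y$ is present and $\delta_j^{1/\beta}>\epsilon w_j$. For large $n$ this happens only in regime J. Fix $J$ with $C_0(J/2)^{-\beta}\le1/2$. With conditional probability bounded below, $L$ has a jump of absolute size larger than $2KJw_j$ in $(s_j,s_{j+1}]$. Then $|D|$ exceeds $Jw_j$ somewhere in $[s_j,s_{j+1}]$. Applying (A.5) at the first such time gives (A.6).

Now put $x_j=|D_{s_j}|/w_j$ and $f(x)=\min(1,(x_*/x)^\beta)$, where $x_*\ge2$. By (A.5) in the first case below and (A.6) in the second,
$$\frac{\mathbb E[f(x_{j+1})\mid\mathcal F_{s_j}]}{f(x_j)}\le\begin{cases}(2\vartheta)^\beta+C_0(2/x_*)^\beta,&x_j\ge x_*,\\ 1-c_0+(x_*\vartheta/c_0)^\beta,&x_j<x_* .\end{cases}$$
Choose $x_*$ large and then $\vartheta$ small, so that both bounds are at most $1-c_0/2$. One more use of (A.5) gives
$$\mathbb P(|D_t|\le w_j)\le C\,\mathbb Ef(x_j)\le C(1-c_0/2)^j .$$
Since $w_j\asymp\vartheta^ja_n$, the lemma follows. ∎

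### A.2 Powers away from the kink

Put $\lambda_n=R(\Delta_n)^{1/2}/a_n$ if $X$ is present and $H=\theta$, and $\lambda_n=0$ otherwise. Put $\lambda_n'=\Delta_n^{1/\beta}/a_n$ in regime J, and $\lambda_n'=0$ otherwise. Then $\max(\lambda_n,\lambda_n')=1$.

On an auxiliary space with expectation $\mathbb E'$, let $G_1,G_2$ be jointly Gaussian and standard, with correlation $2^{2H-1}-1$. Let $S^{(1)},S^{(2)}$ be copies of $S_1$, independent of each other and of $(G_1,G_2)$. Define
$$\zeta_{s,j}=\lambda_n\sigma_{1s}G_j+\lambda_n'\sigma_{2s}S^{(j)},\qquad Q_n(f)=\frac1T\int_0^T\mathbb E'f(\zeta_{s,1},\zeta_{s,2})\,ds .$$
On that space $\zeta_{s,1}$ has a density bounded by $C$, and
$$\zeta_{s,1}+\zeta_{s,2}\overset d=2^\theta\zeta_{s,1}.\tag{A.7}$$
The pair $(\zeta_{s,1},\zeta_{s,2})$ also obeys the product moment bound of Lemma A.1.

**Lemma A.3.** *Let $e_n(f)=\mathbb E\big|n^{-1}\sum_{i=2}^nf(U_{i-1},U_i)-Q_n(f)\big|$.*

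1. *If $f$ is bounded by one and 1-Lipschitz, then $e_n(f)\le\varepsilon_n$.*
2. *The same holds uniformly over all $f$ such that $f(0)=0$, $|f(x)-f(y)|\le C(1+|x|+|y|)^C|x-y|^c$, and $\mathbb E|f(U_{i-1},U_i)|^{1+c}+Q_n(|f|^{1+c})\le C$.*

*Proof.* Put $\eta=\Delta_n^{1/2}$ and $s_i=t_i-\eta$, and discard the $O(n\eta)$ indices with $s_i<0$. Let $\omega_i$ be the oscillation of $\sigma_1$ on $[s_i,t_i]$, plus that of $\sigma_2$ in regime J. For each $r>0$,
$$n^{-1}\sum_i\mathbb E\omega_i^r\le\varepsilon_n .\tag{A.8}$$
In general this follows from dominated convergence. Under Assumption 2.3, split the intervals into $O(n\eta)$ disjoint families to get $\sum_i\omega_i^q\le Cn\eta$, which gives a polynomial rate for every $r$.

For $j=i-1,i$ let
$$\tilde U_{ij}=\lambda_n\sigma_{1s_i}\int_{s_i}^{t_i}\varphi_{j,1}\,dW+\lambda_n'\sigma_{2s_i}\Delta_n^{-1/\beta}\Delta_jS .$$
The Itô isometry, (A.1), (A.4), (A.8) and Lemma A.1 give
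$$n^{-1}\sum_i\mathbb E(|U_j-\tilde U_{ij}|\wedge1)\le\varepsilon_n .$$

Put $f_i=f(\tilde U_{i,i-1},\tilde U_{ii})$. The variables $f_i-\mathbb E[f_i\mid\mathcal F_{s_i}]$ are orthogonal when their times are at least $\eta$ apart. Their average therefore has variance at most $C\eta$.

The two Wiener integrals and the two stable increments are jointly independent of $\mathcal F_{s_i}$, and the former are independent of the latter. The covariance matrix of the Wiener integrals is within $\varepsilon_n$ of that of $(G_1,G_2)$. This follows from (A.1) and the identity $\mathbb E\xi_{i-1,1}\xi_{i,1}=R(2\Delta_n)/(2R(\Delta_n))-1$. Hence, for $s\in[t_{i-1},t_i]$,
$$\big|\mathbb E[f_i\mid\mathcal F_{s_i}]-\mathbb E'f(\zeta_{s,1},\zeta_{s,2})\big|\le\varepsilon_n+C\omega_i^c .$$
Averaging and using (A.8) proves part 1.

For part 2, cut $f$ off smoothly outside the ball of radius $\rho$, and mollify at a scale that is a large negative power of $\rho$. The result $f_\rho$ satisfies $|f-f_\rho|\le|f|1_{\{|x|>\rho\}}+1/\rho$, and its supremum and Lipschitz constant are at most $C\rho^C$. Part 1 and Hölder's inequality give $e_n(f)\le C\rho^C\varepsilon_n+C\rho^{-c}$. Take $\rho$ to be a small negative power of $\varepsilon_n$. ∎

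Let $F_k(y)$ be the fraction of indices $k\le i\le n$ with $|U_{i,k}|>y$. Put $\bar F(y)=Q_n(1_{\{|x_1|>y\}})$, and define
$$M_k(p)=\int_0^\infty py^{p-1}F_k(y)\,dy,\qquad m_n(p)=\int_0^\infty py^{p-1}\bar F(y)\,dy .$$
Thus $M_k(p)$ is the average of the $|U_{i,k}|^p$, and
$$\bar H_n(p)-\theta=p^{-1}\log_2(M_2(p)/M_1(p)).$$
The density bound gives $m_n(p)\ge c$ on bounded sets of powers.

**Proposition A.1.** *For every $p_1<\bar p$ and $k=1,2$,*
$$\sup_{0<p\le p_1}\frac{|M_k(p)-m_n(p)|}p=O_{\mathbb P}(\varepsilon_n),\qquad \sup_{0<p\le p_1}|\bar H_n(p)-\theta|=O_{\mathbb P}(\varepsilon_n).$$

*Proof.* Enclose the indicator of $\{|x|>y\}$ between two Lipschitz functions. Lemma A.3(1), (A.7) and the density bound give
$$\sup_{y>0}\mathbb E|F_k(y)-\bar F(y)|\le\varepsilon_n .\tag{A.9}$$
By Lemmas A.1 and A.2, the same expectation is at most $C\min(y^c,y^{-r})$ for some $r>p_1$. Hence
$$\mathbb E\int_0^\infty(1+y^{p_1})\,|F_k(y)-\bar F(y)|\,\frac{dy}y\le C\varepsilon_n^c .$$
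The integral dominates the first supremum. The second claim follows because $m_n(p)\ge c$. ∎

**Proposition A.2.** *In regimes J and M, for every $p_2>p_*$,*
$$\sup_{p\ge p_2}|\bar H_n(p)-1/p|=O_{\mathbb P}(n^{-c}).$$

*Proof.* We may assume $p_2<2p_*$. Write $d_i=\Delta_i\mathcal X$, and let $|\cdot|_p$ be the unnormalized $p$-norm. Let $v$ be the vector with entries $d_1$, $d_n$ and $\min(|d_{i-1}|,|d_i|)$ for $2\le i\le n$. Lemma A.1 with $r=r'=p_2/2$ gives $|v|_{p_2}^{p_2}=O_{\mathbb P}(na_n^{p_2})=O_{\mathbb P}(n^{-c})$.

For $p\le1$, subadditivity gives $|V_2(p)-2V_1(p)|\le2|v|_p^p$. For $p\ge1$ we have
$$\big||x+y|-(|x|^p+|y|^p)^{1/p}\big|\le2\min(|x|,|y|),$$
so Minkowski's inequality gives $|V_2(p)^{1/p}-(2V_1(p))^{1/p}|\le2|v|_p$.

In both cases $|v|_p\le|v|_{p_2}$ and $V_1(p)^{1/p}\ge\max_i|d_i|$. This maximum converges in probability to the largest absolute jump of $Y$, which is positive. Thus $(V_2(p)/(2V_1(p)))^{1/p}=1+O_{\mathbb P}(n^{-c})$ uniformly in $p\ge p_2$. ∎

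### A.3 The kink

This subsection concerns regimes J and M. The key observation is that $V_2-2V_1$ obeys a law of large numbers on both sides of the kink, because a single large increment cancels in it. For complex $z$ with positive real part, put
$$\psi_z(x,y)=|x+y|^z-|x|^z-|y|^z,\qquad\Psi_n(z)=Q_n(\psi_z).$$

**Proposition A.3.** *There is $\delta>0$ such that, uniformly in $|p-p_*|\le\delta$,*
$$2^{p\bar H_n(p)}=2+\frac{\Psi_n(p)}{M_1(p)}+O_{\mathbb P}(\varepsilon_n).\tag{A.10}$$
*On this interval $\Psi_n$ is bounded and Lipschitz, with deterministic constants independent of $n$. Whenever $m_n(p)<\infty$,*
$$\Psi_n(p)=(2^{p\theta}-2)\,m_n(p).\tag{A.11}$$

*Proof.* Let $\gamma=\min(1,p_*/2)$ and $\delta\le\gamma/4$, and consider the disc $|z-p_*|\le2\delta$. There $|\,|1+t|^z-1|\le C|t|$ for real $|t|\le1$. By homogeneity,
$$|\psi_z(x,y)|\le C\big(|x|^\gamma|y|^{\operatorname{Re}z-\gamma}+|y|^\gamma|x|^{\operatorname{Re}z-\gamma}\big).\tag{A.12}$$
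All the exponents lie in $[\gamma/2,p_*-\gamma/2]$. By Lemma A.1, Lemma A.3(2) applies to $\psi_z$ uniformly on the disc, and $|\Psi_n|\le C$ there.

Both $\Psi_n(z)$ and its empirical counterpart are analytic in $z$. Cauchy's formula on the boundary circle gives the Lipschitz bound, and also
$$\mathbb E\sup_{|p-p_*|\le\delta}\Big|\frac1n\sum_{i=2}^n\psi_p(U_{i-1},U_i)-\Psi_n(p)\Big|\le\varepsilon_n .$$

Next,
$$a_n^{-p}\big(V_2(p)-2V_1(p)\big)=\sum_{i=2}^n\psi_p(U_{i-1},U_i)-|U_1|^p-|U_n|^p .$$
The function $M_1(p)^{1/p}$ is non-decreasing, so Proposition A.1 gives $M_1(p)\ge c$ on the interval with probability tending to one. Dividing by $nM_1(p)$ yields (A.10), since the factor $n/(n-1)$ contributes only $O_{\mathbb P}(1/n)$. Finally, (A.11) follows from (A.7). ∎

**Proof of Theorem 3.1 in regimes J and M.** Let $0<\delta'\le\delta$ and $p'=p_*-\delta'$. For $|p-p_*|\le\delta'$, Proposition A.3 gives
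$$|\Psi_n(p)|\le|\Psi_n(p')|+C\delta'\le C\delta'\,m_n(p').$$
With probability tending to one, $M_1(p)\ge M_1(p')^{p/p'}\ge c\,m_n(p')$ on the same interval. These constants do not depend on $\delta'$. By (A.10), $|\bar H_n-h|\le C\delta'+o_{\mathbb P}(1)$ uniformly there. Propositions A.1 and A.2 cover all other powers, and $\delta'$ is arbitrary. ∎

For the rest of this subsection Assumption 2.3 holds. By Propositions A.1 and A.2, it suffices to prove the expansions in Theorem 3.2(2) and (3) on $|p-p_*|\le\delta$, for a fixed $\delta$ as small as we like. All estimates below are uniform on this interval. Note that $p\theta-1=u/\ell$ and $|u|\le\ell$.

**Proof of Theorem 3.2(3).** Take $\delta<p_*-\beta$. In this regime $a_n=R(\Delta_n)^{1/2}$, and
$$m_n(p)=m(p):=\mathbb E|\xi|^p\,\frac1T\int_0^T|\sigma_{1s}|^pds .$$
With $y_i=\Delta_iY/a_n$,
$$M_1(p)=\frac1n\sum_i|X_{i,1}|^p+\frac1n\sum_i|y_i|^p+\frac1n\sum_i\psi_p(X_{i,1},y_i).$$
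The first term is $m(p)+O_{\mathbb P}(n^{-c})$, by Proposition A.1 applied to $X$. The third is $O_{\mathbb P}(n^{-c})$, by (A.12), Hölder's inequality and Lemma A.1. Uniformity holds because the bound (A.12) is convex in $p$.

Write the second term as $m(p)\varrho_n(p)e^u$. Since $na_n^p=(1+o(1))c_R^{p/2}T^{pH}e^{-u}$,
$$\varrho_n(p)=(1+o(1))\,\frac{\sum_i|\Delta_iY|^p}{c_R^{p/2}\,T^{pH}\,m(p)} .$$
The semimartingale $Y$ has no continuous martingale part, and $p>\beta>1$. Therefore $\sum_i|\Delta_iY|^p\to\sum_{s\le T}|Y_s-Y_{s-}|^p$ in probability (Jacod and Protter, 2012, Theorem 3.3.1). Convexity in $p$ makes this locally uniform. So $\varrho_n$ converges uniformly to a continuous positive function whose value at $p_*$ is $\varrho$.

Put $\pi_n=1/(1+\varrho_n(p)e^u)$. Equations (A.10) and (A.11) give
$$2^{p\bar H_n(p)}=2(1-\pi_n)+2^{pH}\pi_n+O_{\mathbb P}(n^{-c}).$$
Divide by $2$ if $u\ge0$, and by $2^{pH}$ if $u<0$. This yields
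$$\ell\big(2^{p(\bar H_n(p)-h(p))}-1\big)=\frac{\ell\,(2^{|u|/\ell}-1)}{1+\varrho_n(p)^{\operatorname{sgn}u}e^{|u|}}+o_{\mathbb P}(1).$$
The fraction is at most $O_{\mathbb P}(1)|u|e^{-|u|}$. For bounded $u$ it converges uniformly to $|u|\log2/(1+\varrho^{\operatorname{sgn}u}e^{|u|})$, while $p\to1/H$. The expansion follows by taking logarithms.

Finally, $u/(1+\varrho e^u)$ is maximal over $u>0$ where $(u-1)e^{u-1}=1/(e\varrho)$. Its value there is $u-1=\mathsf W(1/(e\varrho))$. For negative $u$, replace $\varrho$ by $1/\varrho$. ∎

In regime J we need the empirical tail far out. Under Assumption 2.3 we have $\lambda_n'\ge c$. Put
$$y_n=n^{1/\beta},\qquad\chi_n=(\lambda_n')^\beta\,\frac{A+B}{\beta T}\int_0^T|\sigma_{2s}|^\beta ds\in[c,C].$$
The density of $S_1$ is at most $C(1+|x|)^{-1-\beta}$, and $\mathbb P(|S_1|>y)=(A+B)\beta^{-1}y^{-\beta}+O(y^{-2\beta})$ (Zolotarev, 1986, Chapter 2). The Gaussian term in $\zeta_{s,1}$ exceeds $\sqrt y$ with exponentially small probability. Hence
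$$|y^\beta\bar F(y)-\chi_n|\le Cy^{-c},\qquad y\ge1.\tag{A.13}$$

**Lemma A.4.** *In regime J, under Assumption 2.3, there is $c_1>0$ such that*
$$y^\beta\,\mathbb E|F_1(y)-\bar F(y)|\le C(y/y_n)^{c_1},\qquad1\le y\le y_n .$$

*Proof.* Put $\tilde U_i=\sigma_{2t_{i-1}}\Delta_iS/a_n$. Let $r=y^{-c}+(y/y_n)^c\le2$ with $c$ small, and note that $r\ge y_n^{-c/2}$. Use (A.4) and (A.8) for the jump part, and Markov's inequality of order $\beta+1$ for the continuous part. For $0<\epsilon\le1/2$ this gives
$$\frac1n\sum_i\mathbb P(|U_i-\tilde U_i|>\epsilon y)\le C\epsilon^{-\beta-1}r\,y^{-\beta}.$$
The density bound gives $\mathbb P\big(\big||\tilde U_i|-y\big|\le\epsilon y\big)\le C\epsilon y^{-\beta}$. Choose $\epsilon=r^{1/(\beta+2)}/4$. Then replacing $U_i$ by $\tilde U_i$ changes $F_1(y)$ by at most $C\epsilon y^{-\beta}$ in $L^1$.

The variables $1_{\{|\tilde U_i|>y\}}-\mathbb P(|\tilde U_i|>y\mid\mathcal F_{t_{i-1}})$ are martingale differences. Their average has $L^2$ norm at most $Cy^{-\beta}(y/y_n)^{\beta/2}$. By the stable tail expansion and (A.8), the average of the conditional probabilities is within $Cry^{-\beta}$ of $\chi_ny^{-\beta}$ in $L^1$. Together with (A.13), this shows that
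$$y^\beta\,\mathbb E|F_1(y)-\bar F(y)|\le C\big(y^{-c}+(y/y_n)^c\big).$$

By (A.9), the left side is also at most $Cy^\beta n^{-c}$. Use the latter bound for $y\le n^{c/(2\beta)}$ and the former for larger $y$. In both ranges we obtain $C(n^{-c'}+(y/y_n)^c)$ for some $c'>0$. Since $y/y_n\ge n^{-1/\beta}$, the claim follows. ∎

**Proof of Theorem 3.2(2).** Take $\delta$ smaller than half of each of the exponents in (A.13) and Lemma A.4. Since $y^{p-\beta}=e^u(y/y_n)^{p-\beta}$, the lemma gives
$$\int_1^{y_n}py^{p-1}|F_1-\bar F|\,dy\le Ce^u\int_1^{y_n}(y/y_n)^{-\delta}\,y^\beta|F_1-\bar F|\,\frac{dy}y=O_{\mathbb P}(1)\,e^u .$$
The corresponding integral over $(0,1)$ is $O_{\mathbb P}(n^{-c})$, by (A.9).

By (A.2) and (A.3), $\sum_i\mathbb P(|U_i|>xy_n)\le Cx^{-\beta}$. So only $O_{\mathbb P}(1)$ of the $|U_i|$ exceed $y_n$, and the largest is $O_{\mathbb P}(y_n)$. Hence $\int_{y_n}^\infty py^{p-1}F_1\,dy\le O_{\mathbb P}(1)y_n^p/n=O_{\mathbb P}(1)e^u$. Altogether,
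$$M_1(p)=\int_0^{y_n}py^{p-1}\bar F(y)\,dy+O_{\mathbb P}(1)(e^u+n^{-c}).$$

Combining this with (A.13), we get
$$M_1(p)=\frac p\beta\,\chi_n\,\ell\,\frac{e^u-1}u+O_{\mathbb P}(1)(1+e^u).\tag{A.14}$$
For $p<\beta$ we also get $m_n(p)=p\chi_n/(\beta-p)+O(1)\asymp\ell/|u|$, and
$$|M_1(p)/m_n(p)-1|\le O_{\mathbb P}(1)(e^u+n^{-c}).\tag{A.15}$$
Letting $p\uparrow\beta$ in (A.11) shows that $\Psi_n(\beta)=-2\chi_n\log2$.

Fix a large $u_0$ and consider three ranges.

*For $|u|\le u_0$*, (A.10) and (A.14) give
$$\ell\Big(\bar H_n(p)-\frac1p\Big)=-\frac1\beta\,\frac u{e^u-1}+o_{\mathbb P}(1).$$
This is the claim for $u\ge0$. For $u<0$, add $\ell(1/p-1/\beta)=-u/\beta+o(1)$ and use $u+u/(e^u-1)=|u|/(e^{|u|}-1)$.

*For $u\ge u_0$*, use (A.14) at $u_0$ and the monotonicity of $M_1(p)^{1/p}$. With probability tending to one, $M_1(p)\ge c\ell e^{u_0}/u_0$. Then (A.10) gives $|\mathcal E_n(p)|\le Cu_0e^{-u_0}+o_{\mathbb P}(1)$.

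*For $u\le-u_0$*, (A.10) and (A.11) give
$$2^{p\bar H_n(p)}-2^{p/\beta}=(2-2^{p/\beta})\Big(1-\frac{m_n(p)}{M_1(p)}\Big)+O_{\mathbb P}(n^{-c}).$$
The first factor is at most $C|u|/\ell$. For large $u_0$, the right side of (A.15) is at most $1/2$ with probability close to one. On that event $|\mathcal E_n(p)|\le O_{\mathbb P}(1)u_0e^{-u_0}+o_{\mathbb P}(1)$, where the $O_{\mathbb P}(1)$ factor does not depend on $u_0$.

Letting $u_0\to\infty$ completes the proof. ∎

### A.4 Large powers in the continuous model

**Lemma A.5.** *Let $I_n\subset\{1,\dots,n\}$ have at least $cn$ elements. Let $(\xi_{i,k})_{i\in I_n,\,k=1,2}$ be any jointly Gaussian standard variables such that, for some $r<1$ and all $(i,k)\ne(j,k')$,*
$$|\mathbb E\xi_{i,k}\xi_{j,k'}|\le\min\big(r,\,C(1+|i-j|)^{-c}\big).\tag{A.16}$$
*Let $w_i\in[1/K,K]$ be deterministic weights, at least $n\ell^{-C}$ of which exceed $(1-1/\ell)\max_jw_j$. Put*
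$$N_k(y)=\#\{i:w_i|\xi_{i,k}|>y\},\qquad\Lambda(y)=\mathbb EN_k(y),\qquad\Sigma_k(p)=\sum_i|w_i\xi_{i,k}|^p .$$

1. *For some $c_2>0$, $\ \Theta_n:=\max_k\sup_{y:\Lambda(y)\ge1}|N_k(y)-\Lambda(y)|/\Lambda(y)^{1-c_2}=O_{\mathbb P}(1)$.*
2. *Let $\Xi_n(x)=x^{-1}\log(\Sigma_2(2\ell x)/\Sigma_1(2\ell x))$ for $x\ge1/(2\ell)$, extended as a constant to smaller $x$. Then $\Xi_n\to\Xi$ in law in $C[0,\infty]$.*

*Proof.* **Step 1: comparison with independent variables.** We use Berman's normal comparison method (Leadbetter et al., 1983, Section 4.2). Index the variables by $\iota=(i,k)$, with correlations $\rho_{\iota\iota'}$. Let $f_\iota:\mathbb R\to[0,1]$ be step functions with a bounded number of discontinuities, all outside $(-v,v)$, and put $\pi=e^{-v^2/2}$. For any subfamily,
$$\Big|\mathbb E\prod_\iota f_\iota(\xi_\iota)-\prod_\iota\mathbb Ef_\iota(\xi_\iota)\Big|\le C\sum_{\iota\ne\iota'}|\rho_{\iota\iota'}|\,\pi^{2/(1+|\rho_{\iota\iota'}|)} .\tag{A.17}$$
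To see this, interpolate the covariance matrix linearly to the identity. The derivative in $\rho_{\iota\iota'}$ is bounded by the bivariate normal density summed over pairs of discontinuities. At such points that density is at most $C\exp(-v^2/(1+|\rho_{\iota\iota'}|))$.

Fix $t_0>0$, let $\Lambda(y)\ge t_0$, and take $v=y/\max_jw_j$. Then $\Lambda(y)\le n\pi$, so $\pi\ge t_0/n$ and $v^2\le2\ell+C$. The condition on the weights and the lower Gaussian tail bound give the second inequality in
$$\Lambda(y)\le n\pi\le\ell^C\Lambda(y).\tag{A.18}$$

Let $\gamma=(1-r)/(1+r)$. Pairs with $|i-j|\le n^{\gamma/2}$ contribute at most $Cn^{1+\gamma/2}\pi^{1+\gamma}\le Cn^{-\gamma/2}(n\pi)^2$ to the full sum in (A.17). All other pairs have correlation $O(n^{-c})$, so they contribute at most $Cn^{-c}(n\pi)^2$. By (A.18), the full sum is at most $Cn^{-c}\Lambda(y)^2$.

**Step 2: proof of part 1.** Let $y(t)$ be the inverse of the decreasing function $\Lambda$. Step 1, applied to pairs, gives
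$$\operatorname{Var}N_k(y(t))\le t+Cn^{-c}t^2\le Ct^{2-c},\qquad1\le t\le|I_n| .$$
Let $\tau_j=\min(j^{4/c},|I_n|)$, for $j$ up to the first index at which $\tau_j=|I_n|$. Chebyshev's inequality gives
$$\mathbb P\big(|N_k(y(\tau_j))-\tau_j|>z\tau_j/j\big)\le Cz^{-2}j^{-2}.$$
Sum over $j$, and interpolate by monotonicity using $\tau_{j+1}-\tau_j\le C\tau_j/j$. This proves part 1 with $c_2=c/4$.

**Step 3: the extremes.** Let $T_{1,k}<T_{2,k}<\cdots$ be the ordered values of $\Lambda(w_i|\xi_{i,k}|)$. For each $k$, their mean measure is Lebesgue measure on $(0,|I_n|)$.

Let $B_1,B_2$ be finite unions of bounded intervals. By Step 1, the probability that no $T_{j,k}$ lies in $B_k$, for $k=1,2$, differs by $o(1)$ from its value for independent variables. By (A.18), the individual probabilities tend to zero uniformly. So the limit is $e^{-|B_1|-|B_2|}$.

Kallenberg's criterion states that convergence of means and of such void probabilities implies convergence to a simple point process (Leadbetter et al., 1983, Theorem A.1). Therefore $(T_{j,k})\to(\Gamma_{j,k})$ in finite-dimensional distributions.

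**Step 4: the quantiles.** Let $\phi$ be the standard normal density and $v_i=y/w_i$. Then $-y\Lambda'(y)=\sum_i2v_i\phi(v_i)$, and Mills' inequalities give
$$v_i^2\le\frac{2v_i\phi(v_i)}{\mathbb P(|\xi|>v_i)}\le v_i^2+1 .$$
For any $\epsilon>0$, the terms with $v_i^2>(2+\epsilon)\ell$ sum to $o(1)$. Hence $-y\Lambda'(y)/\Lambda(y)\le(2+o(1))\ell$, uniformly on $\{\Lambda\ge t_0\}$. If $\Lambda(y)$ is also bounded above, (A.18) gives $v_i^2\ge(2-o(1))\ell$ for all $i$, which is the matching lower bound.

Put $q_n(t)=(y(t)/y(1))^{2\ell}$. Integrating the last two bounds shows that $q_n(t)\to1/t$ locally uniformly on $(0,\infty)$, and that $q_n(t)\le t^{-1+o(1)}$ uniformly for $t\ge1$.

**Step 5: the range $x\ge1+\delta$.** Fix $\delta>0$. We have
$$\Sigma_k(2\ell x)=y(1)^{2\ell x}\sum_jq_n(T_{j,k})^x .$$
By Steps 3 and 4, the two sequences $(q_n(T_{j,k}))_j$ converge jointly, in finite-dimensional distributions, to $(1/\Gamma_{j,k})_j$. Their tails are uniformly small, because for $t\ge1$
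$$\mathbb E\sum_jq_n(T_{j,k})^{1+\delta}1_{\{T_{j,k}>t\}}\le\int_t^\infty s^{-1-\delta/2}\,ds .$$
So they converge in law in the space of $(1+\delta)$-summable sequences. On that space the $x$-norms with $x\ge1+\delta$ are all 1-Lipschitz. Hence $\Xi_n\to\Xi$ in law in $C[1+\delta,\infty]$.

**Step 6: the range $x\le1+\delta$.** Let $y_{\max}=\max_{i,k}w_i|\xi_{i,k}|$. Split $\Sigma_k(p)=\int py^{p-1}N_k(y)dy$ at $y(t)$, and suppose that $\Theta_nt^{-c_2}\le1/2$. Below $y(t)$ we have $|N_2-N_1|\le4\Theta_nt^{-c_2}N_1$. Above $y(t)$ both counts are at most $2t$. Therefore, for all $p>0$,
$$\Big|\frac{\Sigma_2(p)}{\Sigma_1(p)}-1\Big|\le4\Theta_nt^{-c_2}+2t\,\frac{y_{\max}^p}{\Sigma_1(p)} .\tag{A.19}$$

The last ratio is non-decreasing in $p$. By Step 5, at $p=2\ell(1+\delta)$ it converges in law to
$$\min(\Gamma_{1,1},\Gamma_{1,2})^{-1-\delta}\Big/\sum_j\Gamma_{j,1}^{-1-\delta},$$
and this tends to zero a.s. as $\delta\downarrow0$. Choose $t$ large and then $\delta$ small. For each fixed $x_0>0$, it follows that $\sup_{x_0\le x\le1+\delta}|\Xi_n(x)|\to0$ in probability, as $n\to\infty$ and then $\delta\downarrow0$.

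It remains to treat $x\le x_0$. We have $\Lambda(\sqrt\ell/(2K))\ge n^{7/8-o(1)}$. So, with probability tending to one, $N_1(\sqrt\ell/(2K))\ge n^{3/4}$ and $y_{\max}\le2K\sqrt\ell$. For $p\le2\ell x_0$ and $x_0$ small,
$$y_{\max}^p/\Sigma_1(p)\le n^{-3/4}(4K^2)^{2\ell x_0}\le n^{-1/2}.$$
Taking $t=n^{1/4}$ in (A.19) gives $\sup_{x\le x_0}|\Xi_n(x)|=O_{\mathbb P}(\ell n^{-c})$.

Since $\Xi$ is continuous and vanishes on $[0,1]$, Steps 5 and 6 prove part 2. ∎

The variables $\xi_{i,k}$ of Section A.1 satisfy (A.16). For $i<j$, the Cauchy–Schwarz inequality and (A.1) bound their correlation by $C(j-i)^{-(1-H)/2}$. At bounded lags, regular variation of $R$ makes the correlations converge to those of fractional Brownian increments over distinct intervals, which lie in $(-1,1)$.

Write $\|x\|_p=(n^{-1}\sum_i|x_i|^p)^{1/p}$. In regime C, uniformly in $p\ge1$,
$$\bar H_n(p)-H=\log_2\frac{\|X_{\cdot,2}\|_p}{\|X_{\cdot,1}\|_p}+O(\varepsilon_n).\tag{A.20}$$

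**Proof of Theorem 3.1 in regime C.** By Proposition A.1, it suffices to make (A.20) small on $p\ge p_1$, for a fixed $p_1$ as large as we like. Let
$$\varpi(p)=\max_{0\le y\le\sqrt{2\ell}}ye^{-y^2/(2p)}=\begin{cases}\sqrt{p/e},&p\le2\ell,\\ \sqrt{2\ell}\,n^{-1/p},&p\ge2\ell.\end{cases}$$
Fix a small $\epsilon>0$. The next two bounds hold simultaneously for all $p\ge p_1$, with probability as close to one as we like when $p_1$ and then $n$ are large.

*Upper bound.* If $\mathbb P(|z_i|>y)\le2e^{-y^2/2}$ for all $i\le n$ and $y>0$, then $\|z\|_p\le(1+\epsilon)\varpi(p)$.

Indeed, $\mathbb E\|z\|_j^j\le C\sqrt j\,(j/e)^{j/2}$. Markov's inequality and a union bound give $\|z\|_j\le(1+\epsilon/2)\sqrt{j/e}$ for all integers $j\ge p_1$. For $p\le2\ell$, use $\|z\|_p\le\|z\|_{\lceil p\rceil}$. For $p\ge2\ell$, use $\|z\|_p\le n^{1/j-1/p}\|z\|_j$ with $j=\lfloor2\ell\rfloor$.

*Lower bound.* For a fixed interval $I\subset[0,T]$, $\|(\xi_{i,k}1_{\{t_i\in I\}})_i\|_p\ge(1-2\epsilon)\varpi(p)$.

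Indeed, apply Lemma A.5(1) with unit weights. For $y\le\sqrt{2\ell}$ we have $\Lambda((1-\epsilon)y)\ge cne^{-(1-\epsilon)y^2/2}\ge cn^\epsilon$. So $N_k((1-\epsilon)y)\ge cne^{-y^2/2}$ for all such $y$, and the norm is at least $(1-\epsilon)c^{1/p}\varpi(p)$.

By right-continuity, the sample space is covered, up to a null set, by the countably many events
$$E=\Big\{\sup_{[0,T)}|\sigma_1|\le(1+\epsilon)|s|,\quad\sup_I|\sigma_1-s|\le\epsilon|s|\Big\},$$
where $s\ne0$ is rational and $I$ has rational endpoints. Finitely many of them cover it up to a small probability, so we may work on one.

On $E$, (A.1) bounds the bracket of $X_{i,k}$ by $(1+2\epsilon)^2s^2$ for $i\ge\ell$. It also bounds the bracket of $X_{i,k}-s\xi_{i,k}$ by $(2\epsilon s)^2$ for $t_i$ in the right half of $I$. By (A.2), the upper bound applies to both arrays, once they are multiplied by $1_E$ and rescaled. The indices $i<\ell$ contribute at most $(\ell/n)^{1/p}O_{\mathbb P}(\sqrt{\log\ell})$ to the norm. This is $o_{\mathbb P}(\varpi(p))$ uniformly in $p\ge3$, since $\varpi(p)\ge\sqrt{2\ell}\,n^{-1/p}$.

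Minkowski's inequality and the two bounds now give, on $E$,
$$(1-C\epsilon)|s|\varpi(p)\le\|X_{\cdot,k}\|_p\le(1+C\epsilon)|s|\varpi(p),\qquad p\ge p_1,\ k=1,2,$$
with an absolute constant $C$. Since $\epsilon$ is arbitrary, (A.20) finishes the proof. ∎

**Proof of the last assertion of Theorem 3.1.** Work on the event $\{\int_0^T\sigma_{1s}^2ds\ge1/K\}$. There $|\sigma_1|\ge c$ on a set of times of measure at least $c$, so we still have $m_n(p)\ge c$ on bounded sets of powers. Apart from this, the proof of Theorem 3.1 used the lower bound on $|\sigma_1|$ only through Proposition A.1.

To replace that proposition, apply Lemma A.3(2) to $|x_1|^z$ and $|2^{-\theta}(x_1+x_2)|^z$, for $z$ in a compact subset of $\{0<\operatorname{Re}z<\bar p\}$. Cauchy's formula gives $\sup_{p_0\le p\le p_1}|M_k(p)-m_n(p)|\to0$ in probability. The rest of the proof is unchanged. ∎

**Proof of Theorem 3.2(1).** Proposition A.1 covers $p\le1$. For $p\ge1$ we transform the ratio in (A.20) into the one in Lemma A.5, with a uniform error of $o_{\mathbb P}(1/\ell)$. With probability tending to one, $\|X_{\cdot,k}\|_p\ge\|X_{\cdot,k}\|_1\ge c$. We may therefore change the entries by $O_{\mathbb P}(n^{-c})$ in the maximum norm.

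First, drop the index $i=1$. We have $X_{1,1}=O_{\mathbb P}(1)$, and by (A.9) a positive fraction of the $|X_{i,1}|$ exceed any fixed level. So this changes the power sum by a relative amount $O_{\mathbb P}(1/n)$, uniformly in $p$.

Second, let $\eta=\Delta_n^{1/2}$ and $s_i=t_i-\eta$, and write
$$X_{i,k}-\sigma_{1s_i}\xi_{i,k}=\int_{s_i}^{t_i}\varphi_{i,k}(\sigma_1-\sigma_{1s_i})\,dW+\int_{-\infty}^{s_i}\varphi_{i,k}\sigma_1\,dW-\sigma_{1s_i}\int_{-\infty}^{s_i}\varphi_{i,k}\,dW .$$
By Hölder continuity and (A.1), the three integrals have brackets $O_{\mathbb P}(n^{-c})$, uniformly in $i$. Inequality (A.2), a union bound and Hölder continuity give
$$\max_{i,k}|X_{i,k}-\sigma_{1t_i}\xi_{i,k}|=O_{\mathbb P}(n^{-c}).$$

Third, we remove the dependence between the volatility and the Gaussian array. Let $m=\lceil n^{1/4}\rceil$. Let $\Pi$ be the orthogonal projection in $L^2(\mathbb R)$ onto functions that are constant on each $(j/m,(j+1)/m]$. Then $\|\Pi f\|_{L^2}\le\sqrt m\,\|f\|_{L^1}$. Splitting $\varphi_{i,k}$ at $s_i$ gives
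$$\|\Pi\varphi_{i,k}\|_{L^2}\le C(\Delta_n/\eta)^{(1-H)/2}+\sqrt{m\eta}\le Cn^{-c}.$$
Let $\tilde\xi_{i,k}$ be $\int(\varphi_{i,k}-\Pi\varphi_{i,k})\,dW$, normalized to unit variance. Then $\max_{i,k}|\tilde\xi_{i,k}-\xi_{i,k}|=O_{\mathbb P}(n^{-c})$. The correlations change by $O(n^{-c})$, so (A.16) still holds. The array $\tilde\xi$ is independent of $\mathcal G\vee\sigma(W_{j/m}:j\in\mathbb Z)$.

Finally, let $w_i$ be $|\sigma^{(m)}_{t_i}|$, clipped to $[1/K,K]$. By Assumption 2.4,
$$\max_i\big|w_i/|\sigma_{1t_i}|-1\big|=o_{\mathbb P}(1/\ell).$$
Let $\gamma$ be the Hölder order of $\sigma_1$. Within distance $\ell^{-2/\gamma}$ of a maximizer of $|\sigma_1|$ on $[0,T]$, the weights are within $o_{\mathbb P}(1/\ell)$ of their maximum. So they satisfy the condition of Lemma A.5 with probability tending to one.

With $\Xi_n$ built from $w$ and $\tilde\xi$, we have shown that
$$\sup_{x>0}\Big|\mathcal E_n(2\ell x)-\frac{\Xi_n(x)}{2\log2}\Big|\overset{\mathbb P}{\longrightarrow}0 .$$
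Lemma A.5(2) holds for every admissible sequence of deterministic weights, and hence uniformly over such weights. Since $w$ is independent of $\tilde\xi$, we may apply it conditionally on $w$. The limit does not depend on the localization constant $K$, and letting $K\to\infty$ completes the proof. ∎
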